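# A Short Proof of Linear Convergence of a Primal-Dual Energy Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the primal-dual algorithm of Bampis et al. for speed-scaling in a preemptive open shop with $n$ jobs and $m$ processors. Lennerstad's theorem bounds its cost by $O(mn\ln\frac1\varepsilon)$ operations for accuracy $\varepsilon$, provided that $m\neq n$ and the iterates are close to the optimum. We give a short, self-contained proof that needs neither restriction and allows zero workloads. As in the original result, the implied constant depends on the instance. The proof uses only monotonicity and the mean value theorem.

## I. INTRODUCTION

A processor running at speed $s$ is commonly modelled as drawing power $s^\alpha$, where $\alpha>1$. Choosing speeds that meet a deadline with the least energy then leads to a convex program. For the preemptive open shop, Bampis, Chau, Letsios, Lucarelli and Milis [1] gave a primal-dual algorithm and proved that it converges, but left its complexity open.

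Lennerstad [3] obtained the bound $O(mn\ln\frac1\varepsilon)$ near the optimum when $m\neq n$. His argument linearizes the constraints, counts the tight ones, follows the total infeasibility through a round of the linearized algorithm, and compares the Taylor remainder with the roundoff error.

**Related work.** The algorithm is a dual coordinate ascent. Luo and Tseng [4] proved linear rates for a broad class of such methods by bounding the distance to the dual solution set in terms of a residual. A linear rate for all $m$ and $n$ is to be expected from their theory, so our contribution lies in the proof.

The ideas we use also have predecessors. Order preservation and extremal dual solutions appear in the analysis of convex network flows by Bertsekas and El Baz [2], and nonexpansiveness in the maximum norm in that of Tseng, Bertsekas and Tsitsiklis [6]. Passing an estimate along the paths of a graph is a standard argument for products of stochastic matrices [5]. The observation that multipliers at zero cause the contraction comes from [3]. No result of these works is used in our proofs.

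**Problem formulation.** Job $j$ needs $w_{ij}\ge0$ units of work on processor $i$, and the pair $(i,j)$ is an operation if $w_{ij}>0$. Preemption is allowed, but two operations sharing a job or a processor may not overlap in time. All work must be finished by a deadline $d>0$, using as little energy as possible.

**Contribution of this paper.** We prove the bound of [3] for the whole run and for all $m$ and $n$, again with an instance-dependent constant (Theorem 1). The proof rests on two facts. First, an exact update leaves a variable with an error no larger than an average of its neighbours' errors. Second, in each connected part of the instance some variable becomes exactly correct. Both facts hold for the nonlinear algorithm itself, so there is no linearized problem, remainder estimate or counting of constraints.

## II. THE CONVEX PROBLEM AND THE PRIMAL-DUAL ALGORITHM

### A. The convex problem

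If operation $(i,j)$ runs at speed $s_{ij}$, it takes time $t_{ij}=w_{ij}/s_{ij}$. With all sums taken over operations, the problem is

$$\min_{t>0}\ \sum_{i,j} w_{ij}^\alpha t_{ij}^{1-\alpha}\quad\text{subject to}\quad \sum_j t_{ij}\le d\ \text{ for all } i,\qquad \sum_i t_{ij}\le d\ \text{ for all } j.$$

The objective is strictly convex and the constraints are linear, so any solution of the Karush-Kuhn-Tucker conditions gives the unique optimal speeds $S_{ij}$. With multipliers $\beta_i\ge0$ for the processors and $\gamma_j\ge0$ for the jobs, stationarity reads $s_{ij}^\alpha=(\beta_i+\gamma_j)/(\alpha-1)$. Equivalently,

$$t_{ij}=f_{ij}(\beta_i+\gamma_j),\qquad f_{ij}(x)=w_{ij}\Big(\frac{x}{\alpha-1}\Big)^{-1/\alpha},\qquad f_{ij}(0)=\infty.$$

### B. The complementary problem

Form the bipartite graph whose vertices are the processors and jobs and whose edges are the operations. Discard isolated vertices. Write $u\sim v$ for adjacency, $f_{uv}$ for the function of the edge $uv$, and $z=(\beta,\gamma)$. Define

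$$L_v(x,z)=\sum_{u\sim v}f_{uv}(x+z_u),\qquad \tau_v(z)=\min\{x\ge0: L_v(x,z)\le d\}.$$

We call $L_v(z_v,z)$ the *load* of $v$ and $\tau_v(z)$ its *target*. A vertex is *tight* if its load is $d$, and *slack* if its load is smaller.

Since $L_v$ decreases strictly in $x$, the equation $z_v=\tau_v(z)$ says that the load of $v$ is at most $d$, with equality if $z_v>0$. These are the remaining Karush-Kuhn-Tucker conditions. A *solution* is therefore a point with $z=\tau(z)$.

The target of $v$ depends only on the variables of its neighbours, and it is nonincreasing in each of them.

### C. The primal-dual algorithm

The algorithm starts from $\beta_i=0$ and $\gamma_j=\tau_j(0)=(\alpha-1)(\sum_i w_{ij}/d)^\alpha$. A *round* has two parts:

1. Raise every $\beta_i$ that is below its target to that target.
2. Lower every $\gamma_j$ that is above its target to that target.

A positive target is the root of a nonlinear equation. To account for the cost of finding it, we also allow inexact steps. Call a step *admissible* if it goes at least halfway to the target without passing it, and all the way when the target is $0$. Exact steps are admissible.

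An iterate is an *$\varepsilon$-solution* if no load exceeds $d+\varepsilon$, every vertex with $z_v>0$ has load at least $d-\varepsilon$, and $|s_{ij}-S_{ij}|\le\varepsilon$ for every operation.

## III. MAIN RESULTS

An arithmetic operation, a comparison or a power counts as one floating point operation. As in [3], the propagation of rounding errors is not modelled.

**Theorem 1:** *Let $\alpha>1$, $d>0$, $w_{ij}\ge0$ and $0<\varepsilon\le\frac12$, and let $m$ and $n$ be arbitrary. With exact steps, or any fixed rule for admissible steps, all iterates after $O(\ln\frac1\varepsilon)$ rounds are $\varepsilon$-solutions. A round of admissible steps can be performed in $O(mn)$ floating point operations, which gives $O(mn\ln\frac1\varepsilon)$ operations in total. The constants depend on the instance and the step rule, but not on $\varepsilon$.*

Theorem 1 of [3] is the case $m\ne n$, with an exact round charged $O(mn)$ operations and the count begun only when the speeds have entered a specified neighbourhood of the optimum. We count from the start, which covers every such neighbourhood.

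Section III-A proves the averaging inequality, Section III-B derives a contraction from it, and Section III-C counts the operations.

### A. Averaging

All targets lie between $0$ and $U=\max_v\tau_v(0)$, and hence so do all coordinates of the iterates. If $f_{uv}(x)\le d$, then $x\ge\lambda$, where $\lambda=(\alpha-1)\min_{w_{ij}>0}(w_{ij}/d)^\alpha>0$. Choose constants $a$ and $A$ such that

$$0<a\le -f_{uv}'\le A\quad\text{on }[\lambda,2U]\text{ for every edge }uv.$$

Put $N=m+n$ and $p=a/(NA)$.

**Lemma 2:** *Let $z$ and $z'$ have coordinates in $[0,U]$. For each vertex $v$ there are weights $p_u\ge p$, $u\sim v$, with sum $1$, such that*

$$|\tau_v(z)-\tau_v(z')|\le\sum_{u\sim v}p_u\,|z_u-z'_u|.$$

*Proof.* Let $x=\tau_v(z)$ and $x'=\tau_v(z')$. If $x=x'$, take equal weights. Otherwise we may assume $x>x'$. Then $x>0$, so $L_v(x,z)=d\ge L_v(x',z')$. Every term of these two sums is at most $d$, so every argument lies in $[\lambda,2U]$. The mean value theorem gives numbers $a_u\in[a,A]$ with

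$$0\le L_v(x,z)-L_v(x',z')=\sum_{u\sim v}a_u\big((z'_u-z_u)-(x-x')\big).\tag{1}$$

Take $p_u$ proportional to $a_u$. ∎

### B. Error analysis

**Lemma 3:** *The iterates converge monotonically to a solution $Z=(B,\Gamma)$. The variable of every vertex that is slack at $Z$ is eventually zero. Moreover, every connected component contains a vertex whose variable is eventually zero.*

*Proof.* The following statements hold at the start:

(a) $\beta_i\le\tau_i(z)$ and $\gamma_j\ge\tau_j(z)$ for all $i$ and $j$;

(b) $\beta\le\beta'$ and $\gamma\ge\gamma'$ for every solution $z'=(\beta',\gamma')$.

A step preserves (a), because it does not pass its own target and can only move other targets away from their variables. It preserves (b), because (b) implies $\tau_i(z)\le\tau_i(z')=\beta'_i$ and $\tau_j(z)\ge\tau_j(z')=\gamma'_j$.

Each variable is monotone and bounded, so the iterates have a limit $Z$ and the step lengths tend to zero. By (a), the step at $v$ in each round has length at least $\frac12|\tau_v(z)-z_v|$. Since $\tau$ is continuous by Lemma 2, we get $Z=\tau(Z)$.

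If processor $i$ is slack at $Z$, then $\beta_i\le B_i=0$ throughout. If job $j$ is slack at $Z$, then $\Gamma_j=0$ and $L_j(0,Z)<d$. Its target is therefore $0$ for all $z$ near $Z$, and $\gamma_j$ is eventually zero.

It remains to consider a component whose jobs are all tight at $Z$. Let $h$ be its smallest $B_i$. Subtract $h$ from each of its $B_i$ and add $h$ to each of its $\Gamma_j$. No load changes and only variables of tight vertices increase, so the result is another solution. By (b), $B_i\le B_i-h$ in this component. Thus $h=0$, and one of its processors has $\beta_i=0$ throughout. ∎

Call a vertex an *anchor* if its variable is eventually zero, and choose $k_0$ so that all anchors have $z_v=Z_v=0$ from round $k_0$ on. Let $R_k$ be the error $\max_v|z_v-Z_v|$ after round $k$.

**Theorem 4:** *For all $k\ge k_0$,*

$$R_{k+N}\le\big(1-(p/2)^N\big)R_k.$$

*Proof.* From the end of round $k$ on, follow the *margins* $g_v=R_k-|z_v-Z_v|$. They are nonnegative, and they never decrease because the convergence is monotone. An anchor has margin $R_k$.

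If $u\sim v$, Lemma 2 with $z'=Z$ gives $|\tau_v(z)-Z_v|\le R_k-pg_u$. A step replaces $z_v$ by a convex combination of $z_v$ and $\tau_v(z)$, with weight at least $\frac12$ on the target. After the step we therefore have

$$g_v\ge\frac p2\,g_u.$$

By induction, after $r$ further rounds every vertex within distance $r$ of an anchor has margin at least $(p/2)^rR_k$. By Lemma 3, taking $r=N$ covers all vertices. ∎

### C. Proof of Theorem 1

By Theorem 4, $R_k$ decays geometrically. By (a), no job ever has load above $d$, so the sums $z_u+z_v$ along edges stay in $[\lambda,2U]$. On this range the speeds and loads are Lipschitz functions of $z$. After $O(\ln\frac1\varepsilon)$ rounds they are therefore within $\varepsilon$ of their values at $Z$. From round $k_0$ on, every vertex with $z_v>0$ is tight at $Z$ by Lemma 3. This proves the bound on the number of rounds.

To perform a step at $v$, first test whether $L_v(0,z)\le d$, in which case the target is $0$. Otherwise put $\rho=|L_v(z_v,z)-d|$. By the mean value theorem, the distance $D=|\tau_v(z)-z_v|$ satisfies $D\le\rho/a\le D/p$. The target thus lies in a known interval of length at most $D/p$ with one end at $z_v$. After $\lceil\log_2(2/p)\rceil$ bisections the length is at most $D/2$, and moving to the end nearer to $z_v$ is an admissible step.

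Each evaluation of $L_v$ costs $O(\deg v)$ operations, and the degrees sum to at most $2mn$. A round therefore costs $O(mn)$ operations. ∎

## IV. CONCLUSIONS

Linear convergence follows because updates average the errors and every component contains an anchor. In [3], zero multipliers are found by counting, which needs $m\ne n$. Shifting a solution, as in Lemma 3, finds them in every instance. We end with two remarks on the constant, both for exact steps. Neither is needed for Theorem 1.

*The contraction factor of [3] is recovered.* Suppose that all $w_{ij}>0$ and $m<n$. At $Z$ the job loads sum to at most $md$, so some job is slack. Hence the set $J'$ of jobs that are not anchors omits at least one job. Near $Z$, the coefficients in (1) are asymptotically proportional to $a_{ij}=w_{ij}(B_i+\Gamma_j)^{-1-1/\alpha}$. Applying Lemma 2 to the processors and then to the jobs gives

$$R_{k+1}\le(C+o(1))R_k,\qquad C=\max_i\frac{\sum_{j\in J'}a_{ij}}{\sum_j a_{ij}}<1.$$

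This is the factor found in [3] for the linearized problem. For $m>n$, exchange the roles of jobs and processors.

*Dependence on the instance is unavoidable, even locally and with $m\neq n$.* Let $d=1$, $B=(1,1)$ and $\Gamma=(1,0,0)$. For small $\eta>0$, choose the workloads so that the processing times at this point are

$$\begin{pmatrix}1-2\eta&\eta&\eta\\ 2\eta&\frac12-\eta&\frac12-\eta\end{pmatrix}.$$

This point is a solution. It is the only one, since the optimal speeds are unique and jobs 2 and 3 are slack. The algorithm starts with $\gamma_1=2$, and $\gamma_1>1$ forces $\beta_1,\beta_2<1$, which in turn forces $\gamma_1>1$. In late rounds these three variables have positive targets, so the inequality in (1) is an equality for them. Applied to processor 1 and then to job 1, it shows that a round multiplies $\gamma_1-1$ by at least

$$\frac{1-2\eta}{1+2\eta}\,(1-2\eta)-o(1).$$

The limiting factor tends to $1$ as $\eta\to0$. Hence the rate cannot be bounded in terms of $m$ and $n$ alone, however small the neighbourhood.
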